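\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\JR}{\mathbf{R}(f,g)}

\title{A short proof of the separation theorem for the range set of two quadratic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For two quadratic functions $f$ and $g$ on $\R^n$, Nguyen, Chu and Sheu proved that the range set $\JR=\{(f(x),g(x))\mid x\in\R^n\}$ is non-convex exactly when a level set of one function separates a level set of the other, and that the separation is mutual if neither function is affine. Their proof rests on a classification of disconnected quadrics and on the $\mathcal S$-lemma with equality. We prove the full theorem by computing the resultant of $f$ and $g$ along one line and then tilting the line. A second short argument recovers the polynomial-time test for convexity, and with it the characterization of Flores-Baz\'an and Opazo. No earlier result on quadratic maps is used.
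\end{abstract}

\section{Introduction}\label{sec:intro}

Let $f(x)=x^TAx+2a^Tx+a_0$ and $g(x)=x^TBx+2b^Tx+b_0$, with $A,B$ real symmetric matrices of order $n$, and write $F=(f,g)$. The image
\[
\JR=F(\R^n)\subset\R^2
\]
is called the joint numerical range of $f$ and $g$. This paper concerns the question
\[
\text{(P)}:\quad\text{For which pairs $f,g$ is $\JR$ a convex set?}
\]

Dines \cite[1941]{Dines} proved convexity for every pair of homogeneous forms. His theorem underlies the $\mathcal S$-lemma, for which we refer to P\'olik and Terlaky \cite[2007]{PT}. The non-homogeneous case arises in deciding whether two quadrics meet \cite[2020]{NSX}, \cite[2026]{WSN}, and in constructing inequalities for non-convex quadratic programs \cite[2026]{XP}. In that case convexity can fail.

\begin{example}\label{ex:intro}
Take $f(x,y)=x^2-y^2$ and $g(x,y)=x^2-y^2+2x+y$. The point $(1,1)$ is the midpoint of $F(1,0)=(1,3)$ and $F(-1,0)=(1,-1)$. It is not in $\JR$, because $f=g$ forces $y=-2x$ and then $f=-3x^2\le0$.
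\end{example}

Table~\ref{tab} lists the answers to (P) that are relevant here. The geometric answer is the main theorem of Nguyen, Chu and Sheu \cite[2022]{NCS}, stated below as Theorem~\ref{thm:main}. It is expressed through the notion of separation introduced by Nguyen and Sheu \cite[2019]{NS}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|p{0.52\linewidth}}
\hline
1941 (Dines \cite{Dines}) & Convexity for homogeneous $f$ and $g$.\\ \hline
1998 (Polyak \cite{Polyak}) & Convexity when $n\ge2$ and some linear combination of $A$ and $B$ is positive definite.\\ \hline
2016 (Flores-Baz\'an \& Opazo \cite{FO}) & A necessary and sufficient algebraic condition.\\ \hline
2022 (Nguyen, Chu \& Sheu \cite{NCS}) & Non-convexity is equivalent to separation of level sets, and can be tested in polynomial time.\\ \hline
2026 (Wang, Sheu \& Nguyen \cite{WSN}) & Separation occurs at the levels $(\alpha,\beta)$ exactly when $(\alpha,\beta)\in\operatorname{conv}\JR\setminus\JR$.\\ \hline
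\end{tabular}
\caption{Answers to problem (P).}
\label{tab}
\end{table}

The proof in \cite[2022]{NCS} starts from a chord of $\JR$ with a missing point. This gives separation for two linear combinations of $f$ and $g$, and the difficulty is to return to $f$ and $g$ themselves. That step uses the mutual separation theorem of the companion paper \cite[2020]{Sep}. To reach it, the companion paper classifies disconnected quadrics by canonical forms, proves $B=\lambda A$ entry by entry, describes the separating hyperplanes, and applies the $\mathcal S$-lemma with equality of Xia, Wang and Sheu \cite[2016]{XWS}. The most recent treatment we know, Proposition~1 of \cite[2026]{WSN}, relies on the same chain.

Our purpose is to give a proof that needs none of these steps. A missing point on a chord makes the resultant of $f$ and $g$ negative along the corresponding line of $\R^n$. The resultant stays negative when the line is tilted slightly, so if $A\ne0$ we may assume that $f$ has degree two on the line. Then $g$ has opposite signs at the two roots of $f$, which is the required separation.

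Some ingredients are not new. The choice of a chord and the easy direction of the theorem are as in \cite[2022]{NCS}, and our normalization of the chord also appears in \cite[2026]{WSN}. Restricting to a subspace through two preimages goes back to Dines. Flores-Baz\'an and Opazo \cite[2016]{FO} study the images of lines, which are possibly degenerate parabolas, and also use density arguments. The link between the sign of a resultant and the interlacing of roots is classical. Our contribution is the observation that this sign, with one perturbation, proves the whole theorem, together with the short proof of Lemma~\ref{lem:affine}.

The material is arranged as follows.
\begin{itemize}
\item Section~\ref{sec:sep} recalls separation and proves a fact about two quadratics in one variable.
\item Section~\ref{sec:main} proves the main theorem. The later sections are not needed for it.
\item Section~\ref{sec:check} gives a short proof of the convexity test of \cite[2022]{NCS}.
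\item Section~\ref{sec:impl} deduces the theorems of Flores-Baz\'an and Opazo, Dines and Polyak.
\end{itemize}

We write $\{f=\alpha\}$ for $\{x\in\R^n\mid f(x)=\alpha\}$, and $\mathcal N(A)$, $\mathcal R(A)$ for the kernel and the range of $A$. For $c\in\R^n$ we put $c^\perp=\{y\mid c^Ty=0\}$. The determinant of two vectors $P,Q\in\R^2$ is denoted by $[P,Q]=P_1Q_2-P_2Q_1$.

\section{Separation of Level Sets and the Resultant}\label{sec:sep}

\begin{definition}[\cite{NS}]
We say that $\{g=\beta\}$ separates $\{f=\alpha\}$ if $\{f=\alpha\}$ is the union of two non-empty sets $L^-$, $L^+$ with $(g(u)-\beta)(g(v)-\beta)<0$ whenever $u\in L^-$ and $v\in L^+$.
\end{definition}

Sorting the points of $\{f=\alpha\}$ by the sign of $g-\beta$, we see that this just says:
\begin{equation}\label{eq:sep}
\text{on $\{f=\alpha\}$, the function $g-\beta$ takes both signs and never vanishes.}
\end{equation}

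To find the two signs we use the classical resultant of two quadratics in one variable. We include the computation.

\begin{lemma}\label{lem:res}
Let $(\varphi(t),\psi(t))=t^2P+tQ+C$, where $P,Q,C\in\R^2$ and $P_1\neq0$. If the resultant
\[
\rho=[P,C]^2-[P,Q]\,[Q,C]
\]
is negative, then $\varphi$ has two real roots, and $\psi$ has opposite signs at them.
\end{lemma}

\begin{proof}
Let $t_1,t_2\in\mathbb C$ be the roots of $\varphi$, so that $t_1+t_2=-Q_1/P_1$ and $t_1t_2=C_1/P_1$. We have $P_1\psi(t_i)=P_1\psi(t_i)-P_2\varphi(t_i)=[P,Q]\,t_i+[P,C]$. Hence
\[
P_1^2\,\psi(t_1)\psi(t_2)=[P,C]^2-[P,Q]\,\frac{Q_1[P,C]-C_1[P,Q]}{P_1}=\rho<0 .
\]
Non-real roots would give $\psi(t_1)\psi(t_2)=|\psi(t_1)|^2\ge0$, so the roots are real.
\end{proof}

\section{Non-convexity of $\JR$ and Separation}\label{sec:main}

We now prove the main theorem of \cite[2022]{NCS}, including both of its refinements.

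\begin{theorem}[Nguyen, Chu and Sheu {\cite[Theorem 3.1]{NCS}}]\label{thm:main}
The set $\JR$ is non-convex if and only if, for some $\alpha,\beta\in\R$, one of the sets $\{f=\alpha\}$, $\{g=\beta\}$ separates the other. Moreover:
\begin{itemize}
\item[(a)] if $A\ne0$ and $B\ne0$, non-convexity is equivalent to the existence of $\alpha,\beta$ for which each of the two sets separates the other;
\item[(b)] if one function is affine, non-convexity is equivalent to the existence of a level set of that function which separates a level set of the other function, and the other function is then not affine.
\end{itemize}
\end{theorem}

\begin{proof}
\noindent[Proof for necessity]: Let $(\alpha,\beta)\notin\JR$ lie on the segment joining $F(u)$ and $F(v)$. All the assertions follow once we show that $A$ and $B$ are not both zero, and that
\begin{equation}\label{eq:claim}
\begin{aligned}
A\ne0&\ \Longrightarrow\ \{g=\beta\}\text{ separates }\{f=\alpha\},\\
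B\ne0&\ \Longrightarrow\ \{f=\alpha\}\text{ separates }\{g=\beta\}.
\end{aligned}
\end{equation}
Subtracting constants, we take $\alpha=\beta=0$. Then $F$ has no zero, and $F(u)=C$, $F(v)=-\kappa C$ for some $C\ne0$ and $\kappa>0$. For $d\in\R^n$, expand
\[
F(u+td)=t^2P+tQ+C,\qquad P=(d^TAd,\ d^TBd),
\]
and let $\rho(d)=[P,C]^2-[P,Q][Q,C]$. This is a polynomial in $d$.

First take $d=v-u$. Setting $t=1$ gives $Q=-P-(1+\kappa)C$. If $P$ were a multiple of $C$, then $F(u+td)$ would move from $C$ to $-\kappa C$ within the line $\R C$, and would pass through $0$. So $[P,C]\ne0$. In particular $A$ and $B$ are not both zero, and
\[
\rho(v-u)=[P,C]^2-(1+\kappa)[P,C]^2=-\kappa\,[P,C]^2<0 .
\]

Now let $A\ne0$. The non-zero polynomial $d^TAd$ cannot vanish identically on the non-empty open set $\{\rho<0\}$, so there is a $d$ with $\rho(d)<0$ and $d^TAd\ne0$. By Lemma~\ref{lem:res}, the line $u+\R d$ contains two zeros of $f$ at which $g$ has opposite signs. Since $F$ has no zero, \eqref{eq:sep} holds. This proves the first implication in \eqref{eq:claim}, and exchanging $f$ and $g$ gives the second.

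\medskip
\noindent[Proof for sufficiency]: By symmetry, suppose that \eqref{eq:sep} holds. Then $\JR$ contains a point directly above $(\alpha,\beta)$ and a point directly below it, but not $(\alpha,\beta)$ itself. Hence $\JR$ is non-convex.
\end{proof}

The mutual separation theorem, on which the original proof depends, now comes out as a consequence.

\begin{corollary}[{\cite[Theorem 2.7]{Sep}}]
If $\{g=0\}$ separates $\{f=0\}$ and $B\ne0$, then $\{f=0\}$ separates $\{g=0\}$.
\end{corollary}

\begin{proof}
As in the proof for sufficiency, $(0,0)$ is a missing point on a chord of $\JR$. Apply \eqref{eq:claim}.
\end{proof}

\begin{example}
In Example~\ref{ex:intro}, take $(\alpha,\beta)=(1,1)$, $u=(1,0)$ and $v=(-1,0)$. Then $C=(0,2)$, $\kappa=1$, $P=(4,4)$ and $\rho(v-u)=-64$. On the line $y=0$, the roots $x=\pm1$ of $f-1$ interlace the roots $x=-1\pm\sqrt2$ of $g-1$. These four points exhibit the signs needed for mutual separation.
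\end{example}

\section{Checking the Convexity of $\JR$}\label{sec:check}

To turn Theorem~\ref{thm:main} into a test on the coefficients, one needs to know that a separating quadric can be replaced by a hyperplane. This fact is contained in Theorem~2.3 and Lemma~2.5 of \cite[2020]{Sep}, where growth rates are compared along a series of curves in canonical coordinates. We obtain it from a single inequality.

\begin{lemma}\label{lem:affine}
Suppose that $\{g=0\}$ separates $\{f=0\}$. Then there are $\lambda\in\R$ and $\sigma\in\{1,-1\}$ such that $h=g-\lambda f$ is affine and non-constant, $\sigma f>0$ on $\{h=0\}$, and $\sigma A$ has a negative eigenvalue.
\end{lemma}

\begin{proof}
Choose $u,v\in\{f=0\}$ with $g(u)<0<g(v)$, and put $d=v-u$. If $d^TAd=0$, then $f$ would vanish on the whole segment from $u$ to $v$, which contains a zero of $g$. So $d^TAd\ne0$. Multiplying $f$ by a non-zero constant affects only $\lambda$ and $\sigma$, so we may assume $d^TAd=1$.

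Put $\lambda=d^TBd$, $h=g-\lambda f$ and $\Pi=\{y\mid d^T(Ay+a)=0\}$. The hyperplane $\Pi$ is transversal to $d$, so $x=y+td$ defines affine coordinates $(y,t)\in\Pi\times\R$. In these coordinates
\begin{equation}\label{eq:coord}
f(y+td)=t^2-r(y),\qquad h(y+td)=h(y)+t\,\ell(y),
\end{equation}
where $r(y)=-f(y)$ has degree at most two and $\ell(y)=d^T\nabla h(y)$ is affine. Consider the closed set
\[
U=\bigl\{y\in\Pi\ \big|\ r(y)\ge0,\ \ |h(y)|\le\ell(y)\sqrt{r(y)}\bigr\}.
\]
It is non-empty, because $u$ and $v$ are the points $y\mp\sqrt{r(y)}\,d$ for a common $y\in\Pi$, and $h(u)<0<h(v)$.

For any $y\in U$, the points $y\pm\sqrt{r(y)}\,d$ lie in $\{f=0\}$, where $h=g$ does not vanish. By \eqref{eq:coord}, therefore,
\begin{equation}\label{eq:strict}
|h(y)|<\ell(y)\sqrt{r(y)},
\end{equation}
and in particular $r(y)>0$. Both inequalities defining $U$ are thus strict on $U$, so $U$ is also open in $\Pi$. Hence $U=\Pi$, and \eqref{eq:strict} holds on all of $\Pi$.

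The affine function $\ell$ is now positive on $\Pi$, so it is a positive constant. By \eqref{eq:strict} the polynomial $h|_\Pi$ grows at most linearly, so it is affine. By \eqref{eq:coord}, $h$ is affine and non-constant on $\R^n$. Finally, $h(y+td)=0$ gives $|t|=|h(y)|/\ell<\sqrt{r(y)}$, that is, $f(y+td)<0$. As $d^TAd=1$, the sign $\sigma=-1$ has the required properties.
\end{proof}

\begin{theorem}[Nguyen, Chu and Sheu {\cite[Theorem 4.2]{NCS}}]\label{thm:check}
Let $A\ne0$. Then $\JR$ is non-convex if and only if the following conditions hold for $\bar A=\sigma A$ with some $\sigma\in\{1,-1\}$:
\begin{itemize}
\item[(B0)] $B=\lambda A$ for a real number $\lambda$;
\item[(B1)] $a\in\mathcal R(A)$, and exactly one eigenvalue of $\bar A$, counted with multiplicity, is negative;
\item[(B2)] the vector $c=b-\lambda a$ is non-zero and lies in $\mathcal R(A)$;
\item[(B3)] $y^T\bar Ay\ge0$ for every $y\in c^\perp$.
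\end{itemize}
\end{theorem}

\begin{proof}
\noindent[Proof for necessity]: By \eqref{eq:claim}, after subtracting constants, $\{g=0\}$ separates $\{f=0\}$. Take $\lambda,\sigma,h$ from Lemma~\ref{lem:affine}. Then $B=\lambda A$ and $\nabla h=2c\ne0$. Fix $x_1\in\{h=0\}$. For all $y\in c^\perp$ and $t\in\R$,
\begin{equation}\label{eq:pos}
0<\sigma f(x_1+ty)=t^2\,y^T\bar Ay+2\sigma t\,y^T(Ax_1+a)+\sigma f(x_1).
\end{equation}
This gives (B3). By the lemma, $e^T\bar Ae<0$ for some $e$. The matrix $\bar A$ cannot have two negative eigenvalues, since every two-dimensional subspace contains a non-zero vector of $c^\perp$.

Let $z\in\mathcal N(A)$. If $c^Tz\ne0$, some vector $e+sz$ would lie in $c^\perp$ and violate (B3). So $c^Tz=0$, and \eqref{eq:pos} with $y=z$ gives $a^Tz=0$. Thus $a,c\in\mathcal N(A)^\perp=\mathcal R(A)$.

\medskip
\noindent[Proof for sufficiency]: Choose $x_0$ with $Ax_0=-a$ and $e$ with $e^T\bar Ae=-1$. For all $y$,
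\[
F(x_0+y)=F(x_0)+\sigma\,(y^T\bar Ay)\,(1,\lambda)+(0,\,2c^Ty).
\]
The midpoint of $F(x_0+e)$ and $F(x_0-e)$ is therefore $F(x_0)-\sigma(1,\lambda)$. To attain it we would need $y^T\bar Ay=-1$ and $c^Ty=0$, which (B3) excludes.
\end{proof}

Checking (B0)--(B3) requires only linear systems and the inertia of symmetric matrices. This is the polynomial-time procedure of \cite[2022]{NCS}. By \eqref{eq:claim}, the proof also supplies explicit separating levels, namely $(\alpha,\beta)=F(x_0)-\sigma(1,\lambda)$.

\begin{example}
In Example~\ref{ex:intro} we have $\lambda=1$, $a=0$ and $c=(1,\frac12)^T$. For $\sigma=-1$, the form of $\bar A=\operatorname{diag}(-1,1)$ has the value $3$ at the vector $(1,-2)^T$ spanning $c^\perp$. So (B0)--(B3) hold, and $x_0=0$ returns the levels $(\alpha,\beta)=(1,1)$.
\end{example}

\section{Implications}\label{sec:impl}

Section~5 of \cite[2022]{NCS} derives the conditions of Flores-Baz\'an and Opazo from separation. The same translation works in both directions, which gives a complete proof of their theorem. We use its formulation in \cite[Theorem 5.1]{NCS}, with $F_H(y)=(y^TAy,\,y^TBy)$.

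\begin{theorem}[Flores-Baz\'an and Opazo {\cite[2016]{FO}}]
The set $\JR$ is non-convex if and only if the following hold for some non-zero $w\in\R^2$:
\begin{itemize}
\item[(C1)] $a$ and $b$ are orthogonal to $\mathcal N(A)\cap\mathcal N(B)$;
\item[(C2)] $w_2A=w_1B$;
\item[(C3)] the equation $F_H(y)=-w$ has a solution;
\item[(C4)] every such solution satisfies $w_1b^Ty-w_2a^Ty\ne0$.
\end{itemize}
\end{theorem}

\begin{proof}
If $A=B=0$, the range is convex and (C3) fails. By symmetry we may therefore assume $A\ne0$. Then (C2) says that $B=\lambda A$ and $w=w_1(1,\lambda)$ with $w_1\ne0$. Given this, put $\sigma=\operatorname{sign}w_1$, $\bar A=\sigma A$ and $c=b-\lambda a$.

Condition (C1) becomes $a,c\in\mathcal R(A)$. The equation in (C3) becomes $y^T\bar Ay=-|w_1|$, so (C3) says that $\bar A$ has a negative eigenvalue. The expression in (C4) equals $w_1c^Ty$, so by scaling (C4) is equivalent to (B3). Under (B3), a negative eigenvalue of $\bar A$ is the only one and forces $c\ne0$. Hence (C1)--(C4) imply (B0)--(B3). Conversely, (B0)--(B3) give (C1)--(C4) with $w=\sigma(1,\lambda)$. Theorem~\ref{thm:check} finishes the proof.
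\end{proof}

\begin{corollary}[Dines {\cite[1941]{Dines}}; Polyak {\cite[1998]{Polyak}}]
The set $\JR$ is convex if $a=b=0$. It is also convex if $n\ge2$ and some linear combination of $A$ and $B$ is positive definite.
\end{corollary}

\begin{proof}
Suppose that $\JR$ is non-convex. By symmetry we may assume $A\ne0$, so (B0)--(B3) hold. In the first case $c=0$, contrary to (B2). In the second case (B0) makes $A$ definite, so $\bar A$ has $0$ or $n$ negative eigenvalues, contrary to (B1).
\end{proof}

\section{Conclusion}

The equivalence between non-convexity of $\JR$ and separation of level sets comes down to the identity $\rho(v-u)=-\kappa[P,C]^2$ and the openness of the condition $\rho<0$. It requires no knowledge of the shape of the level sets, nor the linear dependence of $A$ and $B$. Such information is needed only for the convexity test, and there it follows from the single inequality \eqref{eq:strict}.

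\end{document}
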